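# Switched Systems Control via Convex Discreteness-Promoting Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which continuous regularization terms make the relaxed finite-horizon control problem solvable, with only discrete-valued solutions, for every linear switched system. Non-convexity is neither necessary nor sufficient. Every such term has the same minimizers as a time-varying weighted $L^1$ norm, and such a norm has the property if and only if no difference of two weights agrees with a $C^{1,1}$ function on a set of positive measure. Under soft state constraints, the same characterization holds with Lipschitz functions in place of $C^{1,1}$ functions. We also give explicit periodic weights for which every minimizer switches $O(M)$ times and is optimal to within $O(M^{-2})$. An example shows that no design method can improve this order.

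## I. INTRODUCTION

In this paper, we study the design of switching signals for linear switched systems over a finite horizon. When the active mode is encoded as a one-hot vector, this is an optimal control problem with a discrete-valued input. A standard approach lets the input range over the simplex [1] and rounds the result. On a grid of $M$ cells, the loss in the cost is then bounded by $O(M^{-1})$ [2].

Nagahara, Ikeda, and Hoshimoto [3] replace rounding by regularization. They observe that the convex sum-of-absolute-values penalty [4] is constant on the simplex, adopt non-convex penalties, and prove that each solution of the penalized problem is an optimal switching signal. Their theorem does not assert that a solution exists, and there may be none when the relaxed optimum has a singular arc. We therefore ask: *which penalties guarantee both existence and discreteness for every system, and must they be non-convex?*

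We answer this question for all continuous penalties, which we allow to depend on time. The deciding property is roughness in time, and the critical order of smoothness is exactly two (Theorem 1). In particular, a single weighted $L^1$ norm works for all systems, whereas no time-invariant penalty does. With soft state constraints, the critical order drops to one (Theorem 3). We also show that a piecewise parabolic weight with $M$ periods forces every local minimizer to switch only $O(M)$ times, once the regularization parameter exceeds a threshold independent of $M$. The global minimizers then have the optimality gap $O(M^{-2})$, with no rounding and no regularity assumption on the relaxed optimum (Theorem 2).

The closest earlier idea is the dual Baire category method. Bressan [5] showed that a generic continuous weight selects extremal solutions of a given differential inclusion. Bressan, Mazzola, and Nguyen [6] showed that a generic linear cost selects a bang-bang control for a given linear system. These results do not identify the successful weights or bound the number of switchings. The convex switching and multibang penalties of [7], [8] leave a singular set on which the control need not be discrete. Total variation penalties [9] remove chattering but do not enforce discreteness. Our periodic weight imitates the carrier of pulse-width modulation. Second-order accuracy for smooth inputs is familiar from symmetric splitting [10], and our variations are adapted from the classical proofs of the Goh and generalized Legendre conditions [11], [12].

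We close with two analytical examples. The first gives explicit weights that work for all systems. The second is a system for which the problem of [3] has no solution, while the proposed problem is convex and has a unique, one-hot solution.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$, and $\|u\|_{L^1}\triangleq\int_0^T\sum_i|u_i|\,dt$. The $i$th canonical vector is $e_i$, the Lebesgue measure of $E$ is $|E|$, and $[A,B]\triangleq AB-BA$. The space $W^{1,\infty}$ consists of the Lipschitz functions on $[0,T]$, and $W^{2,\infty}=C^{1,1}$ of the functions with a Lipschitz derivative. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere (a.e.) on each level set.

## II. MATHEMATICAL FORMULATION

Fix $T>0$ and $N\ge2$. Let $\mathcal U\triangleq\{u\in[0,1]^N:\sum_iu_i=1\}$, and consider

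$$\dot x(t)=A(u(t))x(t),\quad x(0)=\xi\in\mathbb R^n,\quad A(u)\triangleq\sum_{i=1}^Nu_iA_i. \tag{1}$$

A *control* is a measurable function $u:[0,T]\to\mathcal U$. It is *one-hot* if $u(t)\in\{e_1,\dots,e_N\}$ a.e., in which case it represents a switching signal. Let $Q$ be positive definite.

**Problem 1.** Find a one-hot control that minimizes $J(u)\triangleq x(T)^\top Qx(T)$.

We use three standard facts [2], [13]:

1. The set of controls is sequentially compact in the weak* topology of $L^\infty$.
2. Weak* convergence of controls implies uniform convergence of the states.
3. Every control is a weak* limit of one-hot controls.

Hence the infimum $J^*$ in Problem 1, which need not be attained, equals the minimum of $J$ over all controls.

## III. RELAXATION WITH TIME-VARYING REGULARIZATION

In this section, we introduce the relaxed problem and characterize the regularization terms for which it always yields a switching signal.

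### A. Relaxed problem

Let $\psi:[0,T]\times\mathcal U\to\mathbb R$ be continuous, and let $\lambda>0$.

**Problem 2.** Find a control that minimizes
$$J(u)+\lambda\int_0^T\psi(t,u(t))\,dt .$$

We call $\psi$ *universal* if, for all $n$, $A_1,\dots,A_N$, $\xi$, $Q$, and $\lambda$, Problem 2 has a solution and all its solutions are one-hot.

The following special case, with a continuous weight $w:[0,T]\to\mathbb R^N$, will be central.

**Problem 3.** Find a control that minimizes $J(u)+\lambda\Omega_w(u)$, where
$$\Omega_w(u)\triangleq\int_0^Tw(t)^\top u(t)\,dt=\int_0^T\sum_{i=1}^Nw_i(t)|u_i(t)|\,dt .$$

Adding the same constant to all $w_i$ does not change the solutions, so $\Omega_w$ may be regarded as a weighted $L^1$ norm. By Facts 1 and 2, Problem 3 always has a solution. Comparison with a minimizer of $J$ shows that every solution satisfies

$$J(u)-J^*\le\lambda\int_0^T\Bigl(\max_iw_i(t)-\min_iw_i(t)\Bigr)dt. \tag{2}$$

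A *local solution* is a control that is optimal in some $L^1$ neighborhood of itself.

### B. Functions that promote discreteness

For $k\in\{1,2\}$, we call a continuous function $f:[0,T]\to\mathbb R$ *$k$-rough* if
$$|\{t:f(t)=g(t)\}|=0\quad\text{for every }g\in W^{k,\infty}.$$
Explicit rough functions are given in Example 1. We will show that universality is equivalent to the following condition.

**Assumption 1.** With $w_i(t)\triangleq\psi(t,e_i)$, the following hold:

1. $\psi(t,u)\ge w(t)^\top u$ for all $t\in[0,T]$ and $u\in\mathcal U$.
2. $w_i-w_j$ is 2-rough whenever $i\ne j$.

The penalties of [3], such as $\sum_iu_i(1-u_i)$, have $w=0$. They satisfy the first condition and violate the second.

### C. Optimality conditions

Fix a control $u$ with state $x$ and transition matrix $X(t,s)$. Define
$$p(t)\triangleq2X(T,t)^\top Qx(T),\qquad \rho_i\triangleq p^\top A_ix,\qquad\rho_{ij}\triangleq p^\top[A_i,A_j]x .$$
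These functions are Lipschitz. Since $\dot p=-A(u)^\top p$, we have

$$\dot\rho_i=\sum_ku_k\rho_{ik}\quad\text{a.e.} \tag{3}$$

Suppose that $A(u(t))$ in (1) is replaced by $A(u(t))+\varepsilon D_1(t)+\varepsilon^2D_2(t)+O(\varepsilon^3)$, where $D_1,D_2$ are bounded and the remainder is uniform in $t$. Applying the variation-of-constants formula twice, we find that the terminal cost becomes

$$J(u)+\varepsilon\int_0^Tp^\top D_1x\,dt+\varepsilon^2\Bigl(q(D_1)+\int_0^Tp^\top D_2x\,dt\Bigr)+O(\varepsilon^3). \tag{4}$$

Here, with $\zeta\triangleq\int_0^TX(T,t)D(t)x(t)\,dt$,

$$q(D)\triangleq\zeta^\top Q\zeta+\iint_{s<t}p(t)^\top D(t)X(t,s)D(s)x(s)\,ds\,dt. \tag{5}$$

Now let $u$ be a local solution to Problem 3. Put $\phi_i\triangleq\rho_i+\lambda w_i$, and define the closed sets $Z_i\triangleq\{t:\phi_i(t)=\min_k\phi_k(t)\}$. By (4), we have $\int_0^T\phi^\top(\tilde u-u)\,dt\ge0$ for every control $\tilde u$. Therefore

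$$u_i=0\quad\text{a.e. outside }Z_i. \tag{6}$$

We also need a version of the Goh condition that holds on measurable sets and covers a mode that is tied for the minimum but not in use.

**Lemma 1.** *Let $u$ be a local solution to Problem 3. Let $i\neq j$, $E\triangleq\{t:u_i(t)u_j(t)>0\}$, and*
$$G_k\triangleq\rho_{ij}+\rho_{jk}+\rho_{ki}.$$
*Then, for every $k$, we have $G_k=0$ a.e. on $E\cap Z_k$.*

*Proof.* Since $G_i=G_j=0$, we may assume $k\ne i,j$. It suffices to prove the claim on $F\triangleq\{u_i\ge\delta,\ u_j\ge\delta\}\cap Z_k$ for each $\delta>0$. Let $t_0\in(0,T)$ be a density point of $F$. For small $d>0$, split $F\cap[t_0,t_0+d]$ into three consecutive parts $F_1,F_2,F_3$ of equal measure $m>0$. For $\alpha\in\mathbb R$, put
$$v\triangleq\frac1m\Bigl(\alpha(e_i-e_j)(\mathbf 1_{F_1}-\mathbf 1_{F_3})+(e_k-e_j)\mathbf 1_{F_2}\Bigr).$$
Then $u+\varepsilon v$ is a control for small $\varepsilon\ge0$. By (6), $\phi_i=\phi_j=\phi_k$ a.e. on $F$, so the first-order change of the cost is zero. Since $\Omega_w$ is linear, (4) gives $q(D)\ge0$ for $D\triangleq A(v)$.

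Put $B\triangleq A_i-A_j$ and $C\triangleq A_k-A_j$. The integral $\int\|D\|\,dt$ does not depend on $d$, and
$$\int_0^T D\,dt=C,\qquad\iint_{s<t}D(t)D(s)\,ds\,dt=\tfrac12C^2+\alpha[C,B].$$
Letting $d\to0$ in (5), we obtain
$$c_0+\alpha\,p(t_0)^\top[C,B]x(t_0)\ge0,$$
where $c_0$ does not depend on $\alpha$. As $\alpha$ is arbitrary, its coefficient vanishes. This coefficient is $G_k(t_0)$. ∎

### D. Characterization theorem

We first show that rough weights force discreteness.

**Lemma 2.** *Suppose that $w_i-w_j$ is 2-rough for all $i\ne j$. Then every local solution to Problem 3 is one-hot.*

*Proof.* Fix $i\ne j$, and use the notation of Lemma 1. We must show $|E|=0$. By (3),
$$\dot\rho_i-\dot\rho_j=\sum_ku_k(\rho_{ik}-\rho_{jk})=\rho_{ij}-\sum_ku_kG_k .$$
Hence $\rho_i-\rho_j=H-R$, where $H\in W^{2,\infty}$ is a primitive of $\rho_{ij}$ and $R(t)\triangleq\int_0^t\sum_ku_kG_k\,ds$. By (6),

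$$\lambda(w_i-w_j)=R-H\quad\text{a.e. on }E. \tag{7}$$

For almost every $s\in E$ and each $k$, there are two cases. If $s\notin Z_k$, then $u_k=0$ a.e. near $s$ by (6). If $s\in Z_k$, then $G_k(s)=0$ by Lemma 1, so $G_k(t)=O(|t-s|)$. In both cases, $u_k(t)G_k(t)=O(|t-s|)$ for almost all $t$. Thus almost every point of $E$ lies in one of the closed sets
$$F_m\triangleq\{s:|R(t)-R(s)|\le m|t-s|^2\text{ for all }t\in[0,T]\},\quad m\in\mathbb N .$$

For each nonempty $F_m$, we construct a Whitney-type extension $g$ of $R|_{F_m}$. On each gap $(a,b)$ with $a,b\in F_m$, let $g$ be the cubic with end values $R(a),R(b)$ and zero end slopes. Then $|\ddot g|\le6m$ on the gap. Let $g$ be constant before the first point and after the last point of $F_m$.

If $s\in F_m$, and $t$ lies in a gap whose end point on the side of $s$ is $a$, then
$$|g(t)-g(s)|\le m|a-s|^2+3m|t-a|^2\le3m|t-s|^2 .$$
The final bound also holds for $t\in F_m$. Hence $\dot g=0$ on $F_m$. Since $\dot g$ is $6m$-Lipschitz on the closure of each gap, it is $6m$-Lipschitz on $[0,T]$.

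By (7), $w_i-w_j$ agrees a.e. on $E\cap F_m$ with $(g-H)/\lambda\in W^{2,\infty}$. Roughness gives $|E\cap F_m|=0$ for every $m$, and so $|E|=0$. ∎

For the converse, we use the system

$$\begin{aligned}\dot x_1&=0,&\dot x_2&=(u_1-u_2)x_1,\\ \dot x_3&=2(u_1-u_2)x_2,&\dot x_4&=x_3+\textstyle\sum_{k\ge3}u_kx_1,\end{aligned} \tag{8}$$

with $\xi=[1,0,0,1]^\top$ and $Q=I$. It has the form (1) because $\sum_iu_i=1$. Its state is $x=[1,y,y^2,z]^\top$, where
$$y(t)=\int_0^t(u_1-u_2)\,ds,\qquad z(t)=1+\int_0^t\Bigl(y^2+\sum_{k\ge3}u_k\Bigr)ds .$$
Thus

$$J(u)=1+y(T)^2+y(T)^4+z(T)^2. \tag{9}$$

We have $J^*=2$, and this value is attained only by $u\equiv(e_1+e_2)/2$.

**Lemma 3.** *Suppose that $w_1-w_2$ is not 2-rough. Then, for the system (8) and all sufficiently small $\lambda$, Problem 3 has no one-hot solution.*

*Proof.* Let $w_1-w_2=g\in W^{2,\infty}$ on a set $E$ of positive measure. By the Lebesgue density theorem, there is an open interval $I\subset(0,T)$ with $|I\cap E|\ge\frac34|I|$.

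Suppose that one-hot solutions exist along a sequence $\lambda\to0$. By (2) and (9), $z(T)\to1$ and $\int_0^Ty^2dt\to0$. Since $y$ is 1-Lipschitz, $\|y\|_\infty\to0$.

Differentiating (9), we find that, up to a function common to all modes,

$$\rho_1=r,\qquad\rho_2=-r,\qquad\rho_k=2z(T)\quad(k\ge3), \tag{10}$$

where $\dot r=-4z(T)y$. For small $\lambda$ and $k\ge3$, this gives $\phi_k>(\phi_1+\phi_2)/2$. By (6), only modes 1 and 2 are used, so $|\dot y|=1$ a.e.

Put $f\triangleq2r+\lambda g$. Then
$$\dot f=-8z(T)y+\lambda\dot g,\qquad\ddot f=-8z(T)\dot y+\lambda\ddot g .$$
Hence $\|\dot f\|_\infty\to0$, and $7\le|\ddot f|\le9$ a.e. for small $\lambda$. In particular, $f\ne0$ a.e. On $E$ we have $f=\phi_1-\phi_2$, so (6) gives $\dot y=-\operatorname{sgn}f$ and $\operatorname{sgn}(f)\ddot f\ge7$ a.e. there. Therefore
$$\int_I\operatorname{sgn}(f)\ddot f\,dt\ge7|I\cap E|-9|I\setminus E|\ge3|I| .$$
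On the other hand, integration by parts gives $\int_I\tanh(f/\delta)\ddot f\,dt\le2\|\dot f\|_\infty$ for every $\delta>0$, because $\tanh$ is increasing. Letting $\delta\to0$, we get $3|I|\le2\|\dot f\|_\infty$. This is false for small $\lambda$. ∎

We can now prove the main theorem.

**Theorem 1.** *A continuous function $\psi$ is universal if and only if it satisfies Assumption 1. In that case, Problem 2 has the same solutions as Problem 3 with $w_i=\psi(\cdot,e_i)$, and they satisfy (2).*

*Proof.* Suppose that Assumption 1 holds. The cost of Problem 2 is at least that of Problem 3, with equality on one-hot controls. Problem 3 has solutions, and they are all one-hot by Lemma 2. Hence the two problems have the same optimal value and the same solutions.

Next, suppose that the first condition fails, so that $\psi(t_0,\bar u)-w(t_0)^\top\bar u=-3\delta<0$ for some $t_0$ and $\bar u$. Take $n=1$, $\xi=Q=1$, and $A_i=-\lambda w_i(t_0)/2$. Uniformly in $u$, the cost of Problem 2 is
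$$1+\lambda\int_0^T\bigl(\psi(t,u(t))-w(t_0)^\top u(t)\bigr)dt+O(\lambda^2).$$
On a fixed small interval $I\ni t_0$, the integrand is at least $-\delta$ at every $e_i$ and at most $-2\delta$ at $\bar u$. Replacing any one-hot control by $\bar u$ on $I$ lowers the cost by at least $\lambda\delta|I|-O(\lambda^2)$. Thus $\psi$ is not universal.

Finally, suppose that the second condition fails. After relabeling the modes, $w_1-w_2$ is not 2-rough. A one-hot solution to Problem 2 minimizes $J+\lambda\Omega_w$ over all one-hot controls, and hence over all controls by Facts 2 and 3. Lemma 3 excludes this for the system (8) and small $\lambda$. Thus $\psi$ is not universal. ∎

Theorem 1 has three consequences. No time-invariant penalty is universal, and neither is any penalty that is $C^{1,1}$ in time. The nonlinear part $\psi-w^\top u$ of a universal penalty has no effect on the solutions. A universal penalty that is convex in $u$ must equal $w^\top u$, since convexity gives the reverse of the first condition.

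## IV. FINITELY MANY SWITCHINGS

Like the theorem of [3], Theorem 1 yields measurable switching signals. In this section, we design weights that also bound the number of switchings.

For $M\in\mathbb N$, divide $[0,T]$ into $M$ periods of length $\Delta\triangleq T/M$, and define

$$w_i(t)\triangleq(i-1)c(t),\qquad c(t)\triangleq\tfrac12\bigl(t-(k+\tfrac12)\Delta\bigr)^2\quad\text{on }[k\Delta,(k+1)\Delta]. \tag{11}$$

The carrier $c$ is continuous. Its amplitude is $\Delta^2/8$, while its second derivative within each period is 1 for every $M$.

These weights are not rough, so Lemma 3 shows that a lower bound on $\lambda$ is needed. Let $\mu$ be the largest eigenvalue among the matrices $(A_i+A_i^\top)/2$, and put
$$\beta\triangleq\max_{i,j}\|[A_j,A_i]\|,\qquad\gamma\triangleq\max_{i,j}\|[[A_j,A_i],A_i]\|,$$
$$\Gamma\triangleq\|Q\|\|\xi\|^2e^{2\mu T},\qquad\Lambda\triangleq2\Gamma(2\beta^2T+\gamma).$$
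The threshold $\Lambda$ does not depend on $M$.

**Lemma 4.** *Let $\lambda>\Lambda$, and let $u$ be a local solution to Problem 3 with the weights (11). Let $[a,b]$ be contained in one period, and suppose that $u_j=0$ a.e. on $[a,b]$ for all $j>i$. Then $u_i$ agrees a.e. on $[a,b]$ with the indicator function of a possibly empty interval.*

*Proof.* Put $U(t)\triangleq\int_a^tu_i\,ds$. Let $\eta(t)\triangleq U(t)(U(b)-U(t))$ on $[a,b]$ and $\eta\triangleq0$ elsewhere. Then $\eta$ is Lipschitz and $|\dot\eta|\le Tu_i$. We will show that
$$Y\triangleq\int_0^T\eta^2(1-u_i)\,dt$$
is zero.

For small $|\varepsilon|$, the map $\tau(t)\triangleq t+\varepsilon\eta(t)$ is a bi-Lipschitz bijection of $[a,b]$ and is the identity elsewhere. Define $u^\varepsilon$ by
$$u^\varepsilon(\tau(t))\triangleq\frac{u(t)+\varepsilon\dot\eta(t)e_i}{1+\varepsilon\dot\eta(t)} .$$
This variation redistributes the time spent in mode $i$. Since $|\dot\eta|\le Tu_i$, it is a control for both signs of $\varepsilon$. Approximating $u$ by continuous functions shows that $u^\varepsilon\to u$ in $L^1$. Hence the coefficient of $\varepsilon^2$ in $J(u^\varepsilon)+\lambda\Omega_w(u^\varepsilon)$ is nonnegative. We now bound it from above.

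Let $x^\varepsilon$ be the state of $u^\varepsilon$. The function $\tilde x(t)\triangleq e^{-\varepsilon\eta(t)A_i}x^\varepsilon(\tau(t))$ satisfies
$$\dot{\tilde x}=e^{-\varepsilon\eta A_i}A(u)e^{\varepsilon\eta A_i}\tilde x,\qquad\tilde x(0)=\xi,\qquad\tilde x(T)=x^\varepsilon(T).$$
Thus $J(u^\varepsilon)$ is given by (4) with
$$D_1=\eta\sum_{j\ne i}u_j[A_j,A_i],\qquad D_2=\tfrac12\eta^2\sum_{j\ne i}u_j[[A_j,A_i],A_i].$$
We have $\int\|D_2\|\,dt\le\gamma Y/2$ and, by the Cauchy–Schwarz inequality, $(\int\|D_1\|\,dt)^2\le\beta^2TY$. Moreover, $\|X(t,s)\|\le e^{\mu(t-s)}$ for $s\le t$. Hence each of the two terms of $q(D_1)$ is at most $\Gamma\beta^2TY$, and $\int p^\top D_2x\,dt\le\Gamma\gamma Y$. The coefficient of $\varepsilon^2$ in $J(u^\varepsilon)$ is therefore at most $\Lambda Y/2$.

For the regularization term, a change of variables gives
$$\begin{aligned}\Omega_w(u^\varepsilon)&=\int_0^Tw(\tau)^\top(u+\varepsilon\dot\eta e_i)\,dt\\&=\int_0^Tw_i\,dt+\int_0^T\sum_j(j-i)u_j(t)\,c(t+\varepsilon\eta(t))\,dt .\end{aligned}$$
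Since $t$ and $\tau(t)$ lie in the same period, this is a quadratic polynomial in $\varepsilon$. Only modes $j\le i$ occur where $\eta\ne0$, so its coefficient of $\varepsilon^2$ is
$$\tfrac12\int_0^T\eta^2\sum_j(j-i)u_j\,dt\le-\tfrac12Y .$$

It follows that $(\Lambda-\lambda)Y\ge0$, and so $Y=0$. Hence $u_i=1$ a.e. on the set $\{t\in[a,b]:0<U(t)<U(b)\}$, which is an interval because $U$ is monotone. On the rest of $[a,b]$, $U$ equals $0$ or $U(b)$, so $u_i=0$ a.e. there. ∎

Define the mode sequences $S_1\triangleq(1)$ and $S_i\triangleq(S_{i-1},i,S_{i-1})$. For instance, $S_3=(1,2,1,3,1,2,1)$.

**Theorem 2.** *Let $\lambda>\Lambda$ and $M\in\mathbb N$, and consider Problem 3 with the weights (11).*

1. *Every local solution is one-hot. In each period, it runs through the sequence $S_N$, where some durations may be zero. In particular, it switches at most $(2^N-2)M$ times.*
2. *A solution exists, and every solution satisfies*
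$$J(u)-J^*\le\frac{\lambda(N-1)T^3}{24M^2}.$$

*Proof.* We claim that $u$ runs through $S_i$ on any subinterval of a period on which only the modes $1,\dots,i$ are used. This is clear for $i=1$. For $i>1$, Lemma 4 splits the subinterval into three possibly empty pieces. On the middle piece $u=e_i$, and on the outer pieces only the modes $1,\dots,i-1$ are used. The claim follows by induction.

The sequence $S_N$ has $2^N-1$ entries, and it begins and ends with mode 1. This gives the bound on the number of switchings. The last estimate follows from (2) and $\int_0^Tc\,dt=T^3/(24M^2)$. ∎

For $N=2$, the solution has at most one pulse of mode 2 in each period. That is, it is a pulse-width-modulated signal.

## V. STATE CONSTRAINTS

In this section, we add linear state constraints $b_k^\top x(t)\le d_k$, $k=1,\dots,L$, in the soft form common in model predictive control. With $b_0=0$ and $d_0=0$, the largest violation is
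$$P(u)\triangleq\max_{t\in[0,T]}\ \max_{0\le k\le L}\bigl(b_k^\top x(t)-d_k\bigr).$$
Any penalty factor is absorbed into $b_k$ and $d_k$.

**Problem 4.** Find a control that minimizes $J(u)+P(u)+\lambda\int_0^T\psi(t,u(t))\,dt$.

We call $\psi$ *universal under state constraints* if, for all data including the constraints, Problem 4 has a solution and all its solutions are one-hot. We need the following form of the usual multiplier rule.

**Lemma 5.** *Let $u$ solve Problem 4 with $\psi=w^\top u$, and let $\mathcal S$ be the set of pairs $(t,k)$ attaining $P(u)$. There is a probability measure $\nu$ on $\mathcal S$ such that (6) holds when $p$ is replaced by*
$$\tilde p(s)\triangleq p(s)+\int_{\mathcal S\cap\{t\ge s\}}X(t,s)^\top b_k\,d\nu(t,k).$$
*The function $\tilde p$ has bounded variation.*

*Proof.* For a control $\tilde u$, put $v\triangleq\tilde u-u$ and $\zeta_v(t)\triangleq\int_0^tX(t,s)A(v(s))x(s)\,ds$. The state of $u+\varepsilon v$ is $x+\varepsilon\zeta_v+O(\varepsilon^2)$, uniformly in time. The right derivative of the cost at $\varepsilon=0$ is therefore
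$$\max_\nu\Bigl(\int_0^T\phi^\top v\,dt+\int_{\mathcal S}b_k^\top\zeta_v(t)\,d\nu\Bigr)\ge0,$$
where $\nu$ ranges over the probability measures on the compact set $\mathcal S$. The bracket is affine and weak* continuous in each of $v$ and $\nu$, and both range over weak* compact convex sets. By the minimax theorem [14], a single $\nu$ makes the bracket nonnegative for all $v$. Fubini's theorem then gives the first claim. The second follows from $X(t,s)=X(t,0)X(0,s)$. ∎

**Theorem 3.** *A continuous function $\psi$ is universal under state constraints if and only if it satisfies Assumption 1 with "2-rough" replaced by "1-rough".*

*Proof.* By Fact 2, $P$ is weak* continuous. The comparison and density arguments in the proof of Theorem 1 therefore apply, and the first condition is necessary because $P=0$ is allowed. It remains to prove the analogues of Lemmas 2 and 3 for $\psi=w^\top u$.

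*Sufficiency.* By Lemma 5, $w_i-w_j$ agrees a.e. on $\{u_iu_j>0\}$ with a function $f$ of bounded variation. Since $f$ is bounded and differentiable a.e., almost every point lies in one of the sets
$$\{s:|f(t)-f(s)|\le m|t-s|\text{ for all }t\},\quad m\in\mathbb N .$$
On each of them, $f$ is the restriction of a Lipschitz function on $[0,T]$. Since $w_i-w_j$ is 1-rough, $\{u_iu_j>0\}$ is a null set.

*Necessity.* Let $w_1-w_2=g\in W^{1,\infty}$ on a set $E$ of positive measure, and choose $I$ as in Lemma 3. Take $Q$ to be the identity, and take the system with state $[1,y,z]^\top$ given by
$$\dot y=u_1-u_2,\qquad\dot z=y+\sum_{k\ge3}u_k,\qquad y(0)=0,\quad z(0)=1 .$$
Impose the single constraint $-\kappa y\le0$, where $\kappa\triangleq2T+1$. Put $y_*\triangleq\min y\le0$, so that $P(u)=-\kappa y_*$. From $z(T)^2\ge2z(T)-1$, we get
$$J(u)+P(u)-2\ge2\int_0^T(y-y_*)\,dt+|y_*| .$$
The left-hand side vanishes at $u\equiv(e_1+e_2)/2$.

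Suppose that one-hot solutions exist along a sequence $\lambda\to0$. The last inequality gives $\|y\|_\infty\to0$, and so $z(T)\ge1/2$ for small $\lambda$. With $\tilde p$ in place of $p$, formula (10) holds with
$$r(s)=2y(T)+2z(T)(T-s)-\kappa\,\nu([s,T]\times\{1\}).$$
As in Lemma 3, only modes 1 and 2 are used. Hence $|\dot y|=1$ a.e., and $\{y=y_*\}$ is a null set.

Put $f\triangleq2r+\lambda g$, and let $(a,b)$ be a component of $I\cap\{y>y_*\}$. Every pair $(t,1)\in\mathcal S$ has $y(t)=y_*$. For small $\lambda$, we thus have $\dot f=-4z(T)+\lambda\dot g<0$ a.e. on $(a,b)$, where $f$ is Lipschitz. So there is $t_1\in[a,b]$ with $f>0$ on $(a,t_1)$ and $f<0$ on $(t_1,b)$. Then
$$-\int_a^b\operatorname{sgn}(f)\dot y\,dt=y(a)+y(b)-2y(t_1)\le(y(a)-y_*)+(y(b)-y_*).$$
Each term on the right vanishes unless the corresponding point is an end point of $I$. Moreover, $-\operatorname{sgn}(f)\dot y=1$ a.e. on $E\cap(a,b)$ by Lemma 5. Summing over the components gives
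$$\tfrac12|I|\le|I\cap E|-|I\setminus E|\le4\|y\|_\infty,$$
which is false for small $\lambda$. ∎

## VI. NUMERICAL COMPUTATION

In this section, we apply to Problem 3 the Euler discretization used in [3], with step $h=T/K$.

**Problem 5.** Find $\mathbf u[0],\dots,\mathbf u[K-1]\in\mathcal U$ that minimize
$$\mathbf x[K]^\top Q\mathbf x[K]+\lambda h\sum_{k=0}^{K-1}w(kh)^\top\mathbf u[k],$$
subject to $\mathbf x[k+1]=\mathbf x[k]+hA(\mathbf u[k])\mathbf x[k]$ and $\mathbf x[0]=\xi$.

The regularization adds only a linear term to the cost. The samples need not be exactly one-hot, but discreteness is recovered as $h\to0$.

**Proposition 1.** *Let $w$ and $\lambda$ satisfy the hypotheses of Lemma 2 or of Theorem 2. Let $u^K$ be the zero-order hold of a solution to Problem 5. As $K\to\infty$, the $L^1$ distance from $u^K$ to the solution set of Problem 3 tends to zero. The same holds after each sample is replaced by a nearest one-hot vector.*

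*Proof.* The cost in Problem 5 differs from the cost of the zero-order hold in Problem 3 by $o(1)$, uniformly over all control sequences. Comparison with the cell averages of a solution to Problem 3 shows that $(u^K)$ is a minimizing sequence. Every subsequence thus has a further subsequence converging weak* to a solution $u$. Since $u$ is one-hot,
$$\|u^K-u\|_{L^1}=2\int_0^T(1-u^\top u^K)\,dt\to0$$
along it. Passing to a nearest one-hot vector at most doubles this distance. ∎

In general, $J$ is non-convex, and we make no claim about the complexity of global optimization. If $J$ is convex, however, then Problem 3 is a convex problem. Under the hypotheses of Proposition 1, its solution is then unique, because the midpoint of two distinct one-hot controls is not one-hot.

This case includes positive systems whose Metzler matrices differ only on the diagonal, with $\xi\ge0$ and diagonal $Q$. For these systems, each entry of $x(T)$ is nonnegative and convex in $u$ [15].

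## VII. EXAMPLES

### A. Example 1: Universal weights

Let
$$\theta(t)\triangleq\sum_{k=0}^\infty2^{-k}\operatorname{dist}(2^kt,\mathbb Z)$$
be the Takagi function, which is Hölder continuous of every order less than one [16]. Its irregularity is classical, and we include a short proof that it is 1-rough.

Suppose that $\theta=g\in W^{1,\infty}$ on a set of positive measure. Take a density point $t_0$ of this set at which $g$ is differentiable. Let $[a_k,a_k+2^{-k}]$ be a dyadic interval containing $t_0$. For $s\in[0,1]$, the function $2^k\theta(a_k+2^{-k}s)$ equals $\theta(s)$ plus an affine function. The function $2^kg(a_k+2^{-k}s)$ is uniformly within $o(1)$ of an affine function, and the two agree outside a set of measure $o(1)$. Thus $\theta$ is a limit in measure of affine functions on $[0,1]$, and so it is affine there. This contradicts $\theta(0)=\theta(1)=0$ and $\theta(1/2)=1/2$.

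If a primitive of $\theta$ agrees with $g\in W^{2,\infty}$ on a set, then $\theta=\dot g$ a.e. on that set. Hence the primitive is 2-rough. By Theorems 1 and 3, the weights
$$w_i(t)=i\int_0^t\theta(s)\,ds\qquad\text{and}\qquad w_i(t)=i\,\theta(t)$$
are universal and universal under state constraints, respectively. The first belong to $C^{1,\alpha}$ and the second to $C^{0,\alpha}$ for every $\alpha<1$. In neither case is $\alpha=1$ possible.

### B. Example 2: A system with a singular arc

Consider the system (8). Let $\psi$ be any penalty of [3], so that it vanishes at $e_1,\dots,e_N$ and is positive elsewhere on $\mathcal U$. By Facts 2 and 3, the infimum of the penalized cost is 2. Attaining it would require $u$ to be one-hot and also equal to $(e_1+e_2)/2$. Hence the problem of [3] has no solution for any $\lambda>0$.

On the other hand, the cost (9) is convex, since $y$ is linear in $u$ and $z(T)$ is positive and convex. With the weights (11) and $\lambda>\Lambda$, Problem 3 is therefore a convex problem. Its unique solution switches $O(M)$ times and has the gap $O(M^{-2})$.

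This order cannot be improved. Consider any one-hot control that is constant on each of $m$ intervals with lengths $\tau_1,\dots,\tau_m$ summing to $T$. An interval in mode 1 or 2 adds at least $\tau_l^3/12$ to $z(T)$, since $|\dot y|=1$ on it. An interval in any other mode adds at least $\tau_l\ge\tau_l^3/T^2$. By (9) and Jensen's inequality,
$$J(u)-J^*\ge2(z(T)-1)\ge\frac{2}{12+T^2}\sum_{l=1}^m\tau_l^3\ge\frac{2T^3}{(12+T^2)\,m^2}.$$
Thus, for each fixed $N$, Theorem 2 attains the best possible order of the gap in terms of the number of switchings.

## VIII. CONCLUSION

We have characterized the continuous regularization terms that yield a switching signal for every linear switched system, with and without soft state constraints. All of them act as weighted $L^1$ norms with rough weights. We have also shown that a parabolic carrier yields finitely many switchings with the optimal order of accuracy. The price of guaranteed existence is the bias (2), which can be made arbitrarily small; some bias is unavoidable whenever Problem 1 has no solution. It remains open whether the factor $2^N$ in Theorem 2 can be made polynomial in $N$, and whether one weight can ensure finitely many switchings for all systems and all $\lambda>0$.
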